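# The Memory Cost of a Long Lag in Online Detection of Small Autocovariance Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The online detectors of Han (2023) for a change in the lag-$\ell$ autocovariance matrix of a $d$-dimensional time series store at least the last $\ell$ observations. We study the detection delay when only $S$ bits may be stored. The series has bounded fourth moments, and its functional dependence decays geometrically on the scale of the lag. Suppose that $\ell\ge S\wedge d$, that $S$ is at least polylogarithmic, and that the jump size $\kappa$ is small. Up to logarithmic factors, which involve the monitoring horizon, the optimal delays are then

$$\frac{d^2\ell}{\kappa^2(S\wedge d)(S\wedge d\ell)}\ \text{ in max norm},\qquad \frac{d^2\ell}{\kappa^2\sqrt{(S\wedge d)(S\wedge \ell)(S\wedge d\ell)}}\ \text{ in spectral norm}.$$

Here small means $\kappa^2\ell\log d\le c$. For the spectral norm with $S>\ell$ it means $\kappa^2\ell d^{3/2}\le c$. The lower bounds hold even for light-tailed series known to be white noise before the change. The upper bounds allow heavy tails and an unknown pre-change matrix, provided the pre-change segment is at least as long as the delay.

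INDEX WORDS: autocovariance change point, online detection, memory lower bound, heavy-tailed time series

## 1 Introduction

### 1.1 Overview

Han (2023, Chapter 3) monitors the lag-$\ell$ autocovariance matrix with two tail-robust CUSUM-type statistics, one for the max norm and one for the spectral norm. Theorems 3.3.1 and 3.3.2 there bound the delay by $\ell+C\kappa^{-2}\log(2d\Delta/\alpha)$, with a model-dependent constant. Corollary 3.3.1 reduces the running time and keeps the same guarantee.

We ask whether storage can also be reduced at no cost. To form the product $Y_{t-\ell}Y_t^\top$ at every step, a detector carries a window of $d\ell$ numbers. A detector with less memory must compress each observation $\ell$ steps before its partner arrives.

For $\ell\ge d$ and under the conditions in the abstract, the optimal delay is $\kappa^{-2}$ times the entry below, up to logarithmic factors.

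| Memory | Max norm | Spectral norm |
|---|---|---|
| $S\le d$ | $d^2\ell/S^2$ | $d^2\ell/S^{3/2}$ |
| $d\le S\le \ell$ | $d\ell/S$ | $d^{3/2}\ell/S$ |
| $\ell\le S\le d\ell$ | $d\ell/S$ | $d\sqrt{d\ell/S}$ |
| $S\ge d\ell$ | $1$ | $d$ |

In both norms, the unconstrained delay requires essentially the whole window. The cost of discarding part of it depends on the norm. For $\ell\le S\le d\ell$, the max-norm delay grows by the compression ratio $d\ell/S$, and the spectral-norm delay grows only by its square root.

### 1.2 Introduction to detection under memory constraints

Chen et al. (2022) and Moen (2025) construct online detectors whose storage grows at most logarithmically with time. The lower bounds of Han (2023, Proposition 3.4.1) and Moen (2025) concern independent observations and unrestricted detectors.

The closest memory lower bound is due to Dagan and Shamir (2018). They show that finding one correlated pair of coordinates in independent observations takes order $d^2/(S\kappa^2)$ samples, up to logarithms. For Gaussian data they require $\kappa$ to be roughly below $d^{-3}$. Garg et al. (2026) treat other planted structures in streams of independent samples. Neither setting has a lag.

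For two communicating parties, Hadar et al. (2019) show that detecting a scalar correlation $\kappa$ takes order $\kappa^{-2}$ bits. Sahasranand and Tyagi (2021) obtain $d\kappa^{-2}$ for a vector against a scalar. These results suggest the entries $d\ell/S$ in the table. To our knowledge, the remaining memory-dependent rates are new, as is a matching pair of bounds for lagged series.

Our proofs use several existing ideas.

- The detector uses signed sketches (Charikar et al., 2002; Pagh, 2013), a cross-product statistic in the spirit of Chen and Qin (2010), and the projections of Wu (2005).
- Bounding a testing divergence through the information learned about the alternative comes from Acharya et al. (2022).
- Integrating out signs to obtain a log-concave density follows Bauerschmidt and Bodineau (2019).

### 1.3 Organization and notation

Section 2 gives the model, Section 3 the detector, and Section 4 the lower bounds. Proofs are in Section 5.

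We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_{\rm spec}$ and $\|\cdot\|_F$ are the usual norms. The $L_q$ norm of a random variable is $\|\cdot\|_q$. Kullback–Leibler divergence, total variation distance and mutual information are $\mathrm{KL}$, $\mathrm{TV}$ and $I$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Problem Setup

Fix $d\ge2$, $\ell\ge1$, $0<\kappa\le1$ and $0<\alpha\le1/4$. Let $Y_t=G_t(\dots,\epsilon_{t-1},\epsilon_t)\in\mathbb R^d$ be centered, with i.i.d. innovations, and put $\Sigma_\ell(t)=\mathbb E\,Y_{t-\ell}Y_t^\top$. Observation starts at $t=1$.

Let $\star\in\{\max,{\rm spec}\}$. Let $\mathcal U$ be the set of coordinate vectors if $\star=\max$, and the unit sphere if $\star={\rm spec}$. Obtain $Y_{t,\{t-k\}}$ by replacing $\epsilon_{t-k}$ with an independent copy, and set
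$$\delta_k=\sup_{t}\sup_{u\in\mathcal U}\|u^\top(Y_t-Y_{t,\{t-k\}})\|_4 .$$

**Assumption 1.** $\sup_{t,\,u\in\mathcal U}\|u^\top Y_t\|_4\le6$, and $\sum_{k\ge m}\delta_k\le6\cdot2^{-m/\ell}$ for all $m\ge0$.

For the max norm, this is a normalized form of Han's Assumptions 7 and 8 with $\rho=2^{-1/\ell}$. For the spectral norm it is the directional analogue.

**Assumption 2.** For some $\Delta\in\mathbb N\cup\{\infty\}$, $\Sigma_\ell(t)$ equals $\Sigma^0$ for $t\le\Delta$ and $\Sigma^1$ for $t>\Delta$. If $\Delta<\infty$, then $\|\Sigma^1-\Sigma^0\|_\star\ge\kappa$.

**Definition 2.1.** An *$S$-bit detector* has states $M_t=\phi_t(M_{t-1},Y_t,\omega)\in\{0,1\}^S$. The $\phi_t$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. The decision to raise an alarm at time $t$ is a function of $(t,M_t,\omega)$, and $\hat\Delta$ is the first alarm time.

The detector *has delay $D$ at $\Delta$* if, for all series satisfying Assumptions 1 and 2 with no change or with a change at $\Delta$, respectively,
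$$\mathbb P_\infty(\hat\Delta<\infty)\le\alpha,\qquad \mathbb P_\Delta(\Delta<\hat\Delta\le\Delta+D)\ge1-\alpha .$$

The clock, the seed and all computation within a step are free. The detector may know $\kappa$, but it is not given $\Sigma^0$ or $\Sigma^1$. Throughout,
$$s_1=S\wedge d,\quad s_2=S\wedge\ell,\quad s_3=S\wedge d\ell,\qquad \Psi_{\max}=\frac{d^2\ell}{s_1s_3},\quad \Psi_{\rm spec}=\frac{d^2\ell}{\sqrt{s_1s_2s_3}}.$$

## 3 Sketched Statistic

Fix a horizon $H\ge\ell$ and put $\Lambda=\log(dH/(\alpha\kappa))$. With $S'=\lfloor S/(C\Lambda^2)\rfloor$, define
$$a=1\vee(\lfloor S'/\ell\rfloor\wedge d),\qquad b=S'\wedge d,\qquad q=\lceil\ell/S'\rceil,\qquad \mu=\frac{\kappa}{\sqrt{\lceil d/a\rceil\lceil d/b\rceil}} .$$
Take $L=\lceil C/\mu^2\rceil$ for the max norm and $L=\lceil C\sqrt{ab}/\mu^2\rceil$ for the spectral norm.

Split the coordinates into $a$ fixed groups of size at most $\lceil d/a\rceil$. Row $i$ of $P\in\mathbb R^{a\times d}$ has independent symmetric entries $\pm\lceil d/a\rceil^{-1/2}$ on group $i$ and zeros elsewhere. Define $Q\in\mathbb R^{b\times d}$ independently in the same way.

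An *epoch* first waits $\ell_0=\lceil C\ell\Lambda\rceil$ steps. Over the next $\ell+Lq$ steps it computes
$$T=\frac1L\sum_{i=1}^L(PY_{t_i-\ell})(QY_{t_i})^\top ,\qquad t_{i+1}-t_i=q .$$

**Algorithm 1.** Draw $R=\lceil C\Lambda\rceil$ independent pairs $(P,Q)$. A *cycle* consists of $2R$ consecutive epochs, two for each pair.

1. In the first cycle, store the two matrices $T_1,T_2$ of every pair.
2. In each later cycle, each pair produces new matrices $T_3,T_4$.
   - For the max norm, the pair votes for entry $(i,k)$ if $|(T_3-T_1)_{ik}|>\mu/2$.
   - For the spectral norm, it casts a single vote if $\langle T_3-T_1,T_4-T_2\rangle>\mu^2/8$.
3. Raise an alarm at the end of a cycle if some vote count in that cycle reaches $R/100$. Raise no alarm after time $H$.

**Theorem 3.1.** *Suppose $\ell\ge S\wedge d$ and $S\ge C\Lambda^2$. For either norm, Algorithm 1 can be implemented as an $S$-bit detector with delay*
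$$D=\lceil C\Lambda^5(\ell+\kappa^{-2}\Psi_\star)\rceil$$
*at every $\Delta\in[D,H-D]$.*

## 4 Lower Bound for the Detection Delay

**Theorem 4.1.** *Let $S,\ell\ge1$ and $\kappa^2\ell\log d\le c$. If an $S$-bit detector has delay $D$ at some $\Delta$, then*
$$D\ge\frac{c\,d^2\ell}{\kappa^2s_1s_3\log d}\quad(\star=\max),\qquad D\ge\frac{c\,d^2\ell}{\kappa^2\sqrt{s_1}\,s_3\log d}\quad(\star={\rm spec}).$$

The second bound involves exactly $\Psi_{\rm spec}$ when $S\le\ell$. With more memory, a detector can follow a whole subspace and move it adaptively. The next theorem covers that case.

**Theorem 4.2.** *Let $S>\ell\ge d$ and $\kappa^2\ell d^{3/2}\le c$. If an $S$-bit detector has delay $D$ at some $\Delta$ in spectral norm, then $D\ge c\,\Psi_{\rm spec}/(\kappa^2\log d)$.*

Combining the three theorems gives the following.

**Corollary 4.3.** *Suppose $\ell\ge S\wedge d$, $S\ge C\Lambda^2$ and $\kappa^2\ell\log d\le c$. If $\star={\rm spec}$ and $S>\ell$, suppose also $\kappa^2\ell d^{3/2}\le c$. For the change times in Theorem 3.1, the optimal delay of an $S$-bit detector lies between $c\kappa^{-2}\Psi_\star/\log d$ and $C\Lambda^5\kappa^{-2}\Psi_\star$.*

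**Remark 4.4.** The examples behind the lower bounds are sub-Gaussian and $\ell$-dependent. They have identity covariance at all times and are white noise before the change. We do not determine the optimal delay for $\ell<S\wedge d$ or for jumps larger than those in Corollary 4.3. The logarithmic factors are not optimized.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

For a random matrix $\xi$, viewed as a vector, define
$$N(\xi)^2=\|\mathbb E\,\xi\otimes\xi\|_F=\sup\{\mathbb E\langle\xi,K\xi\rangle:K\succeq0,\ \|K\|_F\le1\}.$$
The second expression shows that $N$ is a seminorm and that conditional expectation contracts it. It also shows that $N^2$ is subadditive over martingale differences.

**Lemma 5.1.** *For distinct times $t_1,\dots,t_L$, let $E=L^{-1}\sum_i(Y_{t_i-\ell}Y_{t_i}^\top-\Sigma_\ell(t_i))$. Then $\mathbb EE_{jk}^2\le C/L$. In the spectral case, $N(PEQ^\top)^2\le C\sqrt{ab}/L$ for fixed $P,Q$ of spectral norm at most one.*

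*Proof.* Suppose the unit linear forms of $y\in\mathbb R^a$ and $z\in\mathbb R^b$ have $L_4$ norms at most $\alpha_1$ and $\alpha_2$. Let $(y',z')$ be an independent copy of $(y,z)$. Then $\mathbb E\langle y,y'\rangle^4\le\alpha_1^4\mathbb E|y'|^4\le\alpha_1^8a^2$, and similarly for $z$. Hence
$$N(yz^\top)^4=\mathbb E\langle y,y'\rangle^2\langle z,z'\rangle^2\le ab\,\alpha_1^4\alpha_2^4 .$$

Let $\mathcal P_s=\mathbb E[\cdot\mid\epsilon_{\le s}]-\mathbb E[\cdot\mid\epsilon_{<s}]$ and $\xi_t=PY_{t-\ell}Y_t^\top Q^\top$. The projection $\mathcal P_{t-k}\xi_t$ is a conditional expectation of the change in $\xi_t$ caused by resampling $\epsilon_{t-k}$. With $\delta_k=0$ for $k<0$, this gives
$$N(\mathcal P_{t-k}\xi_t)\le6(ab)^{1/4}(\delta_k+\delta_{k-\ell}).$$
For fixed $k$ these are martingale differences in $t$. Sum over $t$ by subadditivity of $N^2$, and then over $k$ by the triangle inequality. The entrywise bound is the same argument with $a=b=1$ and coordinate vectors. ∎

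**Step 1 (resources).** If $a>1$, then $S>\ell$, so the hypothesis gives $\ell\ge d$. Thus $ab\le S'$ in all cases. The pending vectors $PY_{t_i-\ell}$ occupy at most $a\lceil\ell/q\rceil\le S'$ numbers. The matrices and vote counts occupy $O(Rab)$ numbers. At $O(\Lambda)$ bits per number, the total is at most $S$.

Write $s_i'$ for $s_i$ computed with $S'$. We have $q\le2\ell/s_2'$, $a\ge s_3'/(2s_2')$ and $b=s_1'$. It follows that $Lq\le C\Lambda^4\kappa^{-2}\Psi_\star$. Two cycles therefore last at most $D$ steps.

**Step 2 (independence and rounding).** Let $\tilde T$ be the conditional expectation of $T$ given $(P,Q)$ and the innovations in its epoch. By the expansion in Lemma 5.1, this conditioning changes each product $Y_{t-\ell,j}Y_{t,k}$ by at most $C2^{-\ell_0/\ell}$ in $L_2$.

Also, with probability at least $1-\alpha/4$, all coordinates up to time $H$ are bounded by $6(4dH/\alpha)^{1/4}$. Markov's inequality and a union bound now give the following with probability at least $1-\alpha/2$. With $O(\Lambda)$-bit arithmetic, every computed voting statistic is within $\mu^2/16$ of its exact version based on the $\tilde T$.

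Given the signs, the $\tilde T$ are independent. Within any one cycle, the exact statistics of the $R$ pairs are therefore independent.

**Step 3 (votes).** The first cycle precedes the change. Consider a later cycle lying entirely on one side of $\Delta$. Put $\Xi=0$ before the change and $\Xi=P(\Sigma^1-\Sigma^0)Q^\top$ after it.

For the max norm, average over the signs and apply Lemma 5.1. This gives $\mathbb E(\tilde T_3-\tilde T_1-\Xi)_{ik}^2\le C/L$, so the error exceeds $\mu/4$ with probability at most $1/200$.

After the change, choose an entry of $\Sigma^1-\Sigma^0$ of size at least $\kappa$, and fix all signs except the two that multiply it. At least one of the four remaining sign choices makes the corresponding entry of $\Xi$ at least $\mu$ in absolute value. The exact statistic thus exceeds $3\mu/4$ with probability at least $1/5$.

For the spectral norm, the exact statistic is $\langle\Xi+E_1,\Xi+E_2\rangle$. Given the signs, $E_1$ and $E_2$ are independent and centered. Moreover $N(E_i)^2\le\varepsilon\mu^2$, where $\varepsilon$ is as small as we wish by the choice of $L$. The statistic has conditional mean $\|\Xi\|_F^2$ and conditional variance at most $2\varepsilon\mu^2\|\Xi\|_F^2+\varepsilon^2\mu^4$. Before the change, it exceeds $\mu^2/16$ with probability at most $1/200$.

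After the change, $\mathbb E\|\Xi\|_F^2\ge\mu^2$. A Hilbert-valued Rademacher sum $V$ satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. Applying this twice, and then the Paley–Zygmund inequality, gives $\mathbb P(\|\Xi\|_F^2\ge\mu^2/2)\ge1/36$. By Chebyshev's inequality, the exact statistic exceeds $\mu^2/4$ with probability at least $1/50$.

Apply Hoeffding's inequality to the votes, with a union bound over at most $Hd^2$ counts. With probability at least $1-\alpha$, no pre-change cycle raises an alarm and the first complete post-change cycle does. That cycle ends by time $\Delta+D$. ∎

### 5.2 Common setting for the lower bounds

Put $p=\lfloor d/2\rfloor$, $\lambda=2+\log p$ and $n=1+\lceil D/\ell\rceil$. Our examples have $Y_t=(X_t,Z_t)$ with $X_t,Z_t\in\mathbb R^p$. If $d$ is odd, append an independent standard Gaussian coordinate.

The $X_t$ are i.i.d., either uniform on $\{\pm1\}^p$ or standard Gaussian. Under the no-change law $\mathbb P_0$, the $Z_t$ are i.i.d. standard Gaussian and independent of the $X_t$. An alternative agrees with $\mathbb P_0$ up to time $\Delta$. Afterwards it generates $Z_t$ from $X_{t-\ell}$ and fresh noise, keeping $Z_t$ standard Gaussian.

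Unit linear forms of $Y_t$ then have $L_4$ norm at most $3^{1/4}$. Only $\delta_0$ and $\delta_\ell$ can be nonzero, and both are at most $2\cdot3^{1/4}<3$. So Assumption 1 holds for both norms.

For $1\le r\le n$, let $X^r,Z^r\in\mathbb R^{\ell\times p}$ collect the observations in the block $\Delta+(r-2)\ell<t\le\Delta+(r-1)\ell$. Block 1 precedes the change, and $Z^{r+1}$ is generated from $X^r$.

Add one bit to the state to record an alarm raised by time $\Delta+D$. Let $m_r$ be this enlarged state after block $r$. Its entropy is at most $(S+1)\log2\le2S$.

Let $\mathcal E$ be the event of no alarm by time $\Delta+D$. For any mixture $\bar{\mathbb P}$ of alternatives with jump at least $\kappa$,
$$\mathbb P_0(\mathcal E)-\bar{\mathbb P}(\mathcal E)\ge1/2.\tag{5.1}$$
The pair $(\omega,m_0)$ has the same law under all hypotheses and is independent of the blocks. For each mixture we may therefore fix a value of this pair that preserves (5.1). The detector is then deterministic.

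For a stopping time $\tau\le n$, a subscript $\tau$ on a divergence means that it is computed from the history up to $\tau$. Splitting $\mathcal E$ according to whether $\tau=n$ gives, for any law $\mathbb P$,
$$\mathbb P_0(\mathcal E)-\mathbb P(\mathcal E)\le\mathbb P_0(\tau<n)+\mathrm{TV}_\tau(\mathbb P_0,\mathbb P).\tag{5.2}$$

It suffices to prove the claimed bounds with $n\ell$ in place of $D$. Each of them forces $n\ge4$ when $\kappa^2\ell\log d$ is small enough, and then $D\ge n\ell/2$.

### 5.3 Proof of Theorem 4.1

Take $X_t$ uniform on the cube and $\theta=\sqrt e\,\kappa$. For $j\le p$ and a unit vector $v$, define $\mathbb P_{j,v}$ as follows. After the change, $Z_t$ has conditional density
$$1+\theta X_{t-\ell,j}\sin(v^\top z)$$
with respect to $N(0,I_p)$. The only nonzero block of $\Sigma^1$ is $\mathbb EX_{t-\ell}Z_t^\top=\kappa e_jv^\top$.

Put $\gamma=\lambda\theta^2$. By hypothesis we may assume $\gamma\ell\le1/10$. For an array $w=(w_A)$ indexed by the nonempty sets $A\subseteq\{1,\dots,\ell\}$, define
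$$\|w\|_*^2=\sum_A\lambda^{|A|}w_A^2,\qquad f_{w,v}(Z)=\sum_Aw_A\prod_{t\in A}\sin(v^\top Z_t).$$
Norms of $f_{w,v}$ refer to standard Gaussian $Z$.

For a law $\nu$ on $\{\pm1\}^\ell$, put $w(\nu)_A=\theta^{|A|}\mathbb E_\nu\prod_{t\in A}x_t$. If column $j$ of $X^r$ has law $\nu$, then $Z^{r+1}$ has density $1+f_{w(\nu),v}$. Let $U$ denote the uniform law on $\{\pm1\}^\ell$.

**Lemma 5.2.** *We have $\|w(\nu)\|_*^2\le3\gamma\,\mathrm{KL}(\nu\|U)$ and $\|w(\nu)-w(\nu')\|_*^2\le\frac14\mathrm{KL}(\nu\|\nu')$.*

*Proof.* Let $\tilde x_t=\mathbb E_\nu[x_t\mid x_{<t}]$. If $\max A=t$, then $(\mathbb E_\nu\prod_{i\in A}x_i)^2\le\mathbb E_\nu\tilde x_t^2$. Hence
$$\|w(\nu)\|_*^2\le\gamma(1+\gamma)^\ell\sum_t\mathbb E_\nu\tilde x_t^2.$$
The last sum is at most $2\mathrm{KL}(\nu\|U)$, by Pinsker's inequality and the chain rule.

The second norm squared is at most $((1+\gamma)^\ell-1)\,4\,\mathrm{TV}(\nu,\nu')^2$. This is at most $2(e^{0.1}-1)\mathrm{KL}(\nu\|\nu')$. ∎

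The next quantity measures how much the state retains about direction $v$:
$$\eta_r(v)=\sup_{\|w\|_*\le1}\mathbb E_0\Big[\mathbb E_0\big[f_{w,v}(Z^{r+1})\mid m_r,X^{r+1},m_{r+1}\big]^2\,\Big|\,m_r\Big].$$
It is a function of $m_r$ with values in $[0,1]$. Let $\pi$ be the uniform law on the unit sphere of $\mathbb R^p$.

**Lemma 5.3.** *Let $\pi'$ be a law on the sphere, and put $K=\mathrm{KL}(\pi'\|\pi)$.*

*(a) For every orthonormal basis $(v_k)$, $\sum_k\eta_r(v_k)\le Cs_1$.*

*(b) $\int\eta_r\,d\pi'\le C(s_1+K)/p$.*

*(c) For any measurable $v\mapsto w^v$, $\big\|\int f_{w^v,v}\,d\pi'\big\|_2^2\le\frac{C(1+K)}p\int\|w^v\|_*^2\,d\pi'$.*

*Proof.* (a) Fix $m_r$ and write $X,Z,m$ for the variables of block $r+1$. Let $f_k$ attain the supremum at $v_k$.

Bonami's inequality for independent signs $\zeta_t$ states that $\|\sum_A u_A\prod_{t\in A}\zeta_t\|_\lambda^2\le\sum_A(\lambda-1)^{|A|}u_A^2$. Applied conditionally on the absolute values of the sines, it gives $\|f_k\|_\lambda\le1$. Hence $\mathbb Ef_k^2\mathbf 1\{|f_k|>e\}\le e^{2-\lambda}=1/p$.

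Split $f_k$ at the level $|f_k|=e$ and center both parts. Pinsker's inequality for the bounded part gives
$$\eta_r(v_k)\le4e^2I(Zv_k;X,m)+2/p .$$
The vectors $Zv_k$ are independent, so these informations sum to at most $I(Z;m\mid X)\le2S$. Together with $\eta_r\le1$, this proves (a).

(b) For a standard Gaussian vector $z$, put $k(v,v')=\mathbb E\sin(v^\top z)\sin(v'^\top z)=e^{-1}\sinh\langle v,v'\rangle$. Then $|k(v,v')|\le k_0:=k(v,v)<1/2$. For $\|w\|_*\le1$,
$$\|f_{w,v}-f_{w,v'}\|_2^2=2\sum_Aw_A^2\big(k_0^{|A|}-k(v,v')^{|A|}\big)\le2\big(k_0-k(v,v')\big)\le|v-v'|^2 .$$
Thus $\sqrt{\eta_r}$ is 1-Lipschitz.

For a 1-Lipschitz function $F$, concentration on the sphere gives $\int\exp\{cp(F-\int F\,d\pi)^2\}\,d\pi\le2$. The variational formula for KL then yields
$$\int F^2d\pi'\le2\int F^2d\pi+C(1+K)/p.\tag{5.3}$$
Averaging (a) over a uniformly random basis gives $\int\eta_r\,d\pi\le Cs_1/p$. Now take $F=\sqrt{\eta_r}$ in (5.3).

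(c) Applying (5.3) to linear functions gives $\|\int vv^\top d\pi'\|_{\rm spec}\le C(1+K)/p$.

The function $k(v,v')^{|A|}/\langle v,v'\rangle$ is a power series in $\langle v,v'\rangle$ with nonnegative coefficients summing to at most one. It can therefore be written as $\sum_i\varphi_{A,i}(v)\varphi_{A,i}(v')$, with $\sum_i\varphi_{A,i}^2\le1$. The left side of (c) equals
$$\sum_{A,i}\Big|\int w_A^v\,\varphi_{A,i}(v)\,v\,d\pi'\Big|^2,$$
which is at most $\|\int vv^\top d\pi'\|_{\rm spec}\sum_A\int(w^v_A)^2\,d\pi'$. ∎

For the rest of this subsection, the history is $\mathcal T_r=(m_1,\dots,m_r)$. Let $x^r$ be column $j$ of $X^r$. Its conditional laws given $\mathcal T_r$ are $\nu_r$ under $\mathbb P_0$ and $\nu_r^v$ under $\mathbb P_{j,v}$. Put
$$\beta_{r,j}=\|w(\nu_r)\|_*^2,\qquad \zeta_r=\mathrm{KL}(\nu_r^v\|\nu_r).$$
The columns of $X^r$ are independent, so Lemma 5.2 gives
$$\sum_j\mathbb E_0\beta_{r,j}\le3\gamma\,I(X^r;m_r\mid\mathcal T_{r-1})\le6\gamma s_3.\tag{5.4}$$

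The detector reads $X^r$ and $Z^r$ together, so $\nu_r^v$ may differ from $\nu_r$. The next lemma shows that this difference can be absorbed.

**Lemma 5.4.** *For every stopping time $1\le\tau\le n$,*
$$\mathrm{KL}_\tau(\mathbb P_{j,v}\|\mathbb P_0)+\tfrac12\mathbb E_{j,v}\sum_{r<\tau}\zeta_r\le2\,\mathbb E_{j,v}\sum_{r<\tau}\beta_{r,j}\,\eta_r(v).$$

*Proof.* Given $\mathcal T_r$, the block $Z^{r+1}$ has density $1+f_{w(\nu_r^v),v}$, and $X^{r+1}$ is independent of it and uniform. The conditional KL divergence of $(m_{r+1},x^{r+1})$ is at most the conditional $\chi^2$ divergence of $(m_{r+1},X^{r+1})$.

Write $w(\nu_r^v)$ as $w(\nu_r)$ plus a difference. By Lemma 5.2, this $\chi^2$ divergence is at most
$$2\beta_{r,j}\eta_r(v)+2\|w(\nu_r^v)-w(\nu_r)\|_*^2\le2\beta_{r,j}\eta_r(v)+\zeta_r/2 .$$
By the chain rule, the same KL divergence equals that of $m_{r+1}$ alone plus $\mathbb E_{j,v}[\zeta_{r+1}\mid\mathcal T_r]$. Multiply by $\mathbf 1\{r<\tau\}$, take expectations and sum. Block 1 contributes no divergence, and $\zeta_1=0$. ∎

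**Step 1 (max norm).** Choose $j,k$ uniformly and take $v=e_k$. Let $\tau$ be the first $r$ with $\sum_{i\le r}\beta_{i,j}\eta_i(e_k)>1/16$, or $n$ if there is none. Lemma 5.4 and Pinsker's inequality give $\mathrm{TV}_\tau\le1/4$.

By (5.1), (5.2) and Markov's inequality,
$$\frac14\le\frac{16}{p^2}\sum_{r<n}\mathbb E_0\Big(\sum_j\beta_{r,j}\Big)\Big(\sum_k\eta_r(e_k)\Big).$$
By (5.4) and Lemma 5.3(a), the right side is at most $Cn\gamma s_1s_3/p^2$. Since $\gamma\le C\kappa^2\log d$, the first bound follows.

**Step 2 (spectral norm).** Choose $j$ uniformly and $v\sim\pi$. Fix $j$. Let $\bar{\mathbb P}_j$ be the mixture over $v$, and let $\bar{\mathbb E}$ denote expectation under the joint law of $v$ and the data. Let $\pi_r$ be the posterior of $v$ given $\mathcal T_r$, and put $K_r=\mathrm{KL}(\pi_r\|\pi)$.

Set $b_0=\varepsilon p/\sqrt{s_1}$. Let $\tau$ be the first $r$ at which $\sum_{i\le r}\beta_{i,j}>b_0$ or $K_r>\sqrt{s_1}$, or $n$ if there is none.

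We have $\bar{\mathbb E}K_\tau=I(v;\mathcal T_\tau)\le\int\mathrm{KL}_\tau(\mathbb P_{j,v}\|\mathbb P_0)\,d\pi$. For $r<\tau$, Lemma 5.3(b) gives $\int\eta_r\,d\pi_r\le Cs_1/p$. Averaging Lemma 5.4 over $v$ therefore gives
$$\bar{\mathbb E}K_\tau+\tfrac12\bar{\mathbb E}\sum_{r<\tau}\zeta_r\le Cb_0s_1/p=C\varepsilon\sqrt{s_1}.$$
In particular, $\bar{\mathbb P}_j(K_\tau>\sqrt{s_1})\le C\varepsilon$ and $\bar{\mathbb E}\sum_{r<\tau}\zeta_r\le Cb_0$.

Under the mixture, $Z^{r+1}$ has conditional density $1+\int f_{w(\nu_r^v),v}\,d\pi_r$. The chain rule, $\mathrm{KL}\le\chi^2$, Lemma 5.3(c) and Lemma 5.2 give
$$\mathrm{KL}_\tau(\bar{\mathbb P}_j\|\mathbb P_0)\le\frac{C\sqrt{s_1}}p\,\bar{\mathbb E}\sum_{r<\tau}\big(2\beta_{r,j}+\zeta_r/2\big)\le C\varepsilon .$$
Thus $\mathrm{TV}_\tau\le C\sqrt\varepsilon$, and also $\mathbb P_0(K_\tau>\sqrt{s_1})\le C\sqrt\varepsilon$.

Average (5.2) over $j$, and use (5.4) with Markov's inequality for the other stopping condition. We obtain
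$$\frac12\le C\sqrt\varepsilon+\frac{6n\gamma s_3}{pb_0}.$$
For a small absolute $\varepsilon$, this gives $n\ge cp^2/(\gamma s_3\sqrt{s_1})$. ∎

### 5.4 Proof of Theorem 4.2

Take $X_t$ standard Gaussian and $\theta=100\kappa$. Draw $g\sim N(0,I_p)$ and, independently, $h$ uniform on $\{\pm1\}^p$. Put $\Theta=\theta gh^\top/p$.

The event $\mathcal G=\{10^{-2}\le|g|/\sqrt p\le10\}$ has probability at least $0.97$. On $\mathcal G$, the norm $\sigma=\|\Theta\|_{\rm spec}$ lies in $[\kappa,1000\kappa]$. There we define the alternative by
$$Z_t=\Theta^\top X_{t-\ell}+(I-\Theta^\top\Theta)^{1/2}\xi_t\qquad(t>\Delta),$$
with i.i.d. standard Gaussian $\xi_t$. We use (5.1) with the prior conditioned on $\mathcal G$.

Suppose, for a small absolute constant $\varepsilon$, that
$$n\le\frac{\varepsilon p^{3/2}}{\theta^2\lambda\sqrt{\ell s_3}}.\tag{5.5}$$
Since $s_1=d$ and $s_2=\ell$, a contradiction proves the theorem.

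**Step 1 (reduction to a linear experiment).** The history now contains all the $Z^r$ as well as the $m_r$. Given the history before $m_r$, including $Z^r$, the matrix $X^r$ is standard Gaussian under every hypothesis. The state $m_r$ reveals its cell in a partition determined by that history.

The conditional law of $m_r$ is therefore the same under every hypothesis, and so is the conditional mean $\bar X^r$ of $X^r$ on its cell. We claim that
$$\mathbb E\|\bar X^r\|_F^2\le4s_3,\qquad \mathbb E\|\bar X^r\|_{\rm spec}^2\le C\ell.\tag{5.6}$$
A law with mean $x$ has KL divergence at least $|x|^2/2$ from the standard Gaussian. So the first expectation is at most $4S$, and by Jensen's inequality it is also at most $\ell p$. The second bound follows from Jensen's inequality, $\mathbb E\|X^r\|_{\rm spec}^2\le C(\ell+p)$ and $p\le\ell$.

Put $A_r=\theta\bar X^r/p$. For every $(g,h)$, define a law $\mathbb Q_{g,h}$ of the history as follows. It has the same law of $Z^1$ and the same conditional laws of the states, and
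$$Z^{r+1}=A_rgh^\top+\text{standard Gaussian noise}.$$

Fix $(g,h)$ in $\mathcal G$ and write $\Theta=\sigma uv^\top$ with unit vectors $u,v$. The true and linear conditional laws of $Z^{r+1}$ differ only along $v$. After subtracting their common mean, these components are $\sigma y+\sqrt{1-\sigma^2}\,\xi$ and $\xi$, where $y=(X^r-\bar X^r)u$ and $\xi\sim N(0,I_\ell)$.

Let $y'$ be an independent copy of $y$ given the cell. Gaussian integration shows that the $\chi^2$ divergence between these laws, averaged over the cell, satisfies
$$1+\mathbb E\chi^2=(1-\sigma^4)^{-\ell/2}\,\mathbb E\exp\frac{2\sigma^2y^\top y'-\sigma^4(|y|^2+|y'|^2)}{2(1-\sigma^4)} .$$
Drop the negative term in the exponent. The variable $y^\top y'$ is centered and bounded in absolute value by $(|y|^2+|y'|^2)/2$. Since $|X^ru|^2$ is $\chi^2_\ell$, conditional Jensen shows that $y^\top y'$ has sub-exponential norm at most $C\ell$. As $\sigma^2\ell$ is small, $\mathbb E\chi^2\le C\sigma^4\ell^2$.

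By the chain rule, (5.5) and $s_3\ge\ell$, the KL divergence of the true history from $\mathbb Q_{g,h}$ is at most
$$Cn\kappa^4\ell^2\le C\varepsilon\kappa^2\ell p^{3/2}\le C\varepsilon.$$
Let $\bar{\mathbb Q}$ be the mixture of the $\mathbb Q_{g,h}$ over the unconditioned prior. Then (5.1) gives
$$\mathbb P_0(\mathcal E)-\bar{\mathbb Q}(\mathcal E)\ge0.47-C\sqrt\varepsilon.\tag{5.7}$$

**Step 2 (stopping).** Enlarge the linear experiment so that $Z^{r+1}=B_{r+1}-B_r$ for an $\ell\times p$ process $(B_t)_{1\le t\le n}$. Under $\mathbb P_0$ it is a Brownian motion. Under $\mathbb Q_{g,h}$ it has drift $A_tgh^\top$, where $A_t=A_r$ on $(r,r+1]$. Define
$$J_t=\int_1^tA_s^\top dB_s,\qquad W_t=\int_1^tA_s^\top A_s\,ds,\qquad \Omega_t=J_tJ_t^\top-pW_t .$$
The likelihood ratio of $\mathbb Q_{g,h}$ to $\mathbb P_0$ at time $t$ is $\exp(g^\top J_th-\frac p2g^\top W_tg)$.

Put $w_0=C_1n\theta^2\ell/p^2$ and $f_0=C_1n\theta^2s_3/p^2$. Let $\tau$ be the first time at which one of the following holds, or $n$ if none does:
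$$\int_1^t\|A_s\|_{\rm spec}^2ds=w_0,\qquad\int_1^t\|A_s\|_F^2ds=f_0,$$
$$\|J_t\|_F^2=100pf_0,\qquad\lambda_{\max}(\Omega_t)=1/2 .$$
For a large absolute $C_1$, (5.6) shows that each of the first two causes has $\mathbb P_0$-probability at most $0.01$. So does the third, because $\mathbb E_0\|J_\tau\|_F^2\le pf_0$.

For the fourth cause, note that (5.5) gives $pw_0f_0\le C\varepsilon^2/\lambda^2$. Since $f_0\le3pw_0$, we also have $f_0\le C\varepsilon/\lambda$.

Under $\mathbb P_0$, $\Omega$ is a local martingale with $d\Omega=dJ\,J^\top+J\,dJ^\top$. The inequality $(K+K^\top)^2\preceq2(KK^\top+K^\top K)$ gives
$$(d\Omega)^2\preceq2\big(\|J\|_F^2A^\top A+\|A\|_F^2JJ^\top\big)dt .$$
Before $\tau$ we have $\|JJ^\top\|_{\rm spec}\le pw_0+1/2$. Let $V_t$ be the integral of the spectral norm of the right side. Then
$$V_\tau\le V:=202pw_0f_0+f_0\le C\varepsilon/\lambda .$$

The second derivative of $\operatorname{tr}e^{\Omega}$ in a symmetric direction $K$ is at most $\operatorname{tr}(e^\Omega K^2)$. By Itô's formula, $e^{-x^2V_t/2}\operatorname{tr}e^{x\Omega_t}$ is a supermartingale up to $\tau$, started at $p$. Taking $x=1/(2V)$ bounds the probability of the fourth cause by $pe^{-1/(8V)}\le0.01$. Hence $\mathbb P_0(\tau<n)\le0.04$.

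**Step 3 (the posterior stays log-concave).** Integrate out $h$. The posterior density of $g$ at time $t$ is proportional to
$$\exp\Big(-\tfrac12|g|^2-\tfrac p2\,g^\top W_tg\Big)\prod_{k=1}^p\cosh\big((J_t^\top g)_k\big).$$
This density is even. Since $(\log\cosh)''\le1$, the Hessian of its negative logarithm is at least $I-\Omega_t$. Before $\tau$ this is at least $I/2$.

By the Brascamp–Lieb inequality (1976), a density $e^{-F}$ with $\nabla^2F\succeq I/2$ has covariance at most $2I$. Thus $\mathbb E_{\rm post}\,gg^\top\preceq2I$.

Let $\Gamma_t=\mathbb E_{\rm post}\,gh^\top$. Before $\tau$,
$$\|\Gamma_t\|_F^2=\sum_k\big|\mathbb E_{\rm post}\,g\tanh((J_t^\top g)_k)\big|^2\le2\,\mathbb E_{\rm post}|J_t^\top g|^2\le4\|J_t\|_F^2\le400pf_0 .$$

**Step 4 (conclusion).** The mixture likelihood ratio $\bar L$ satisfies $d\bar L_t=\bar L_t\langle A_t\Gamma_t,dB_t\rangle$. Consequently
$$\mathrm{KL}_\tau(\mathbb P_0\|\bar{\mathbb Q})=\tfrac12\mathbb E_0\int_1^\tau\|A_t\Gamma_t\|_F^2\,dt\le200pw_0f_0\le C\varepsilon^2 .$$
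By (5.2), $\mathbb P_0(\mathcal E)-\bar{\mathbb Q}(\mathcal E)\le0.04+C\varepsilon$. For small $\varepsilon$ this contradicts (5.7). ∎
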